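# Delay Games with Aggregations: Bounded Memory Makes Lookahead and State Complexity Polynomial in the Monitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** What determines the lookahead and the number of states needed to win a delay game? Winter and Zimmermann studied winning conditions given by a deterministic automaton with $n$ states whose acceptance condition is aggregated by a monitor with $m$ elements. They proved that lookahead $2^{O(n^2m)}$ suffices whenever some constant lookahead does.

We show that the exponential dependence on $m$ is caused by the memory that the acceptance condition requires in games without delay. If this memory is at most $\mu$, in the sense of $\varepsilon$-memory on finite arenas, then lookahead $(m+1)^{O(n\mu)}$ suffices. Moreover, every winnable block game is then won with at most $1+n\mu(m+1)^{n\mu}$ states. For unrestricted alphabets and $\mu\le m^{1-\Omega(1)}$, both exponents are optimal up to a constant factor. Without an assumption on memory, we obtain lookahead $2^{O(nm^2)}$. As an application, delay games with energy conditions whose capacity is given in binary are ExpTime-complete.

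## 1 Introduction

What determines the lookahead and the number of states needed to win a delay game? In such a game, Player $I$ produces an infinite input word, and Player $O$ answers with an infinite output word while seeing some of the input in advance. She wins if a given deterministic automaton $\mathfrak A$ accepts the pair. To implement her strategy, one needs a buffer for the lookahead and a control unit that remembers the relevant part of the past. Both should be small.

Winter and Zimmermann [10] bound these resources for a large class of acceptance conditions. They assume that a finite *monitor* assigns values to pieces of runs, and that acceptance depends only on these values as long as the pieces have bounded length. Let $\mathfrak A$ have $n$ states and let there be $m$ values. Their main theorem reduces the delay game to a delay-free game of size $2^{O(n^2m)}$. It shows that Player $O$ may work with input blocks of length $2^{n^2(m+1)}$. It also transfers finite-state strategies from the delay-free game, so the resulting bound on the number of states is exponential in $n^2m$ as well.

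Natural monitors are often large. For an energy condition whose capacity is written in binary, $m$ is exponential in the size of the specification, so all three bounds are doubly exponential. On the other hand, Player $O$ needs no memory at all to win delay-free games with such a condition. We show that this property can always be exploited.

Say that $\mathfrak A$ has *memory $\mu$* if $\mu$ memory states suffice for Player $O$ in all finite delay-free arenas with its acceptance condition (see Section 3). For automata with a monitor as above, we prove the following.

- If $\mathfrak A$ has memory $\mu$ and Player $O$ wins with some constant lookahead, then blocks of length $(m+1)^{O(n\mu)}$ suffice. Whether she wins is decided by a delay-free game with $(2nm)^{O(n\mu)}$ vertices per input letter.
- If $\mathfrak A$ has memory $\mu$, then for *every* block length at which she wins, she has a winning strategy with at most $1+n\mu K^n$ states. Here $K=\sum_{i\le\mu}\binom mi\le\min\{2^m,(m+1)^\mu\}$.
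- With no assumption on memory, blocks of length $2^{O(nm^2)}$ suffice if some constant lookahead does.
- For $m\ge4\mu+3$ and unrestricted alphabets, both the block length and the number of states have to be $(m/\mu)^{\Omega(n\mu)}$ in the worst case.

Thus, for fixed $n$ and $\mu$, the dependence on the monitor drops from exponential to polynomial. For every monitor, the exponent becomes linear in $n$ instead of quadratic. If the monitor computes a strong aggregation, the assumption of constant lookahead is not needed.

Section 2 fixes notation. In Section 3, we use bounded memory to order partial runs. Section 4 contains the main theorem and Section 5 the lower bounds. We discuss concrete acceptance conditions in Section 6 and open questions in Section 7.

**Related Work.** Delay games go back to Hosch and Landweber [6]. For deterministic parity automata, Holtmann, Kaiser, and Thomas [5] proved a doubly-exponential upper bound on the lookahead. Klein and Zimmermann [7] proved exponential upper and lower bounds. Their method was adapted to quantitative conditions [13, 14] and then abstracted in [10], which is the work closest to ours. Later, Winter and Zimmermann [11] showed that weak Muller conditions require doubly-exponential lookahead, and asked how other succinct acceptance conditions behave.

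We use several ideas from elsewhere. Our notion of memory is a finite-arena version of the $\varepsilon$-memory studied by Casares and Ohlmann [2]. Lemma 1 adapts their construction of ordered graphs from strategies, which builds on [3, 8]. Our variant handles graphs in which only paths made of bounded pieces are known to be accepting. Pumping the input to simulate a larger lookahead is standard [5, 7]. Pumping with respect to a *pair of sets* resembles Paz's argument on products of stochastic matrices [9]. Our lower bound on the block length follows [7] in asking Player $O$ to predict how a counter will fail.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are to base 2. The definitions in this section follow [10].

### 2.1 ω-automata and Aggregations

An automaton $\mathfrak A=(Q,\Sigma_I\times\Sigma_O,q_I,\delta,\mathrm{Acc})$ is finite, deterministic, and complete. Runs are sequences of consecutive transitions, and $\mathrm{Acc}$ is an arbitrary set of infinite runs. The language $L(\mathfrak A)$ consists of the words whose run from $q_I$ is in $\mathrm{Acc}$. The *input* and *output* of a run are the two components of the word it processes. We allow an empty run at each state.

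A *monitor* consists of a finite set $M$, an element $\bot\notin M$, and an update function. The latter maps $c\in M\cup\{\bot\}$ and a transition $t$ to an element $c\cdot t\in M$. The *value* $s(\pi)$ of a finite run $\pi$ is obtained from $\bot$ by applying the transitions of $\pi$ in order. So exactly the empty runs have value $\bot$.

Consider infinite runs $\rho=\pi_0\pi_1\cdots$ and $\rho'=\pi'_0\pi'_1\cdots$ with non-empty finite pieces such that $s(\pi_i)=s(\pi_i')$ for all $i$.

- The function $s$ is a *weak aggregation* if $\rho\in\mathrm{Acc}$ implies $\rho'\in\mathrm{Acc}$ whenever both the $\pi_i$ and the $\pi_i'$ have bounded length.
- It is a *strong aggregation* if this implication holds whenever the $\pi_i'$ have bounded length.

Throughout, $n=|Q|$ and $m=|M|$.

### 2.2 Delay Games and Block Games

Let $L\subseteq(\Sigma_I\times\Sigma_O)^\omega$ and $f\colon\mathbb N\to\mathbb N\setminus\{0\}$. In round $i$ of the *delay game* $\Gamma_f(L)$, Player $I$ picks $f(i)$ input letters and then Player $O$ picks one output letter. She wins if the resulting pair of words is in $L$. The delay function $f$ is *constant* if $f(i)=1$ for all $i>0$.

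In the *block game* $\Gamma^d(L)$, Player $I$ picks blocks $\overline{a_0},\overline{a_1},\ldots\in\Sigma_I^d$ and Player $O$ picks blocks $\overline{b_0},\overline{b_1},\ldots\in\Sigma_O^d$. She picks $\overline{b_i}$ directly after he has picked $\overline{a_{i+1}}$. The winner is determined as before.

**Proposition 1** ([10, Lemma 1 and Corollary 1]).

1. *If Player $O$ wins $\Gamma^d(L)$, then she wins $\Gamma_f(L)$ for the constant $f$ with $f(0)=2d$.*
2. *Let a monitor compute a strong aggregation for $\mathfrak A$. If Player $O$ wins $\Gamma_f(L(\mathfrak A))$ for some $f$, then she wins it for some constant $f$.*

### 2.3 Delay-aware Finite-state Strategies

A *delay-aware strategy* for $\Gamma^d(L)$ consists of a finite set $Z$ of states, an initial state $z_0$, and functions $\Delta\colon Z\times\Sigma_I^d\to Z$ and $\lambda\colon Z\times\Sigma_I^d\times\Sigma_I^d\to\Sigma_O^d$. It plays according to
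$$z_{i+1}=\Delta(z_i,\overline{a_i}),\qquad \overline{b_i}=\lambda(z_i,\overline{a_i},\overline{a_{i+1}}).$$
As in [10], we count only the states, not the representation of $\Delta$ and $\lambda$.

## 3 What Does Bounded Memory Say About Runs?

### 3.1 The Memory of an Automaton

An *$\mathfrak A$-graph* is a directed graph, possibly with parallel edges, in which every vertex carries a state of $\mathfrak A$. An edge from $v$ to $v'$ is labeled by a finite run from the state of $v$ to the state of $v'$. No cycle may have only empty labels. Hence every infinite path is labeled by an infinite run. We call the path *accepting* if this run is in $\mathrm{Acc}$.

An *$\mathfrak A$-arena* is a finite $\mathfrak A$-graph without dead ends, with an initial vertex of state $q_I$ and a partition of the vertices between the players. Player $O$ wins the accepting plays.

A strategy *with memory $J$* starts with some $j_0\in J$. It updates this element as a function of its current value and the edge traversed, but leaves it unchanged on edges with empty label. Its moves depend only on the current vertex and the current element of $J$.

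We say that $\mathfrak A$ *has memory $\mu$* if Player $O$ has a winning strategy with $|J|\le\mu$ in every $\mathfrak A$-arena that she wins.

*Remark 1.* The same bound then holds in arenas with dead ends, where a player who cannot move loses. Indeed, remove for each player the attractor to the opponent's dead ends. What remains has no dead ends. In her own attractor, Player $O$ wins positionally. A winning strategy of hers never enters the attractor of Player $I$. So if she wins from a remaining vertex, she also wins the remaining arena, and she can use a strategy with memory $\mu$ there. From now on, we allow dead ends when applying the memory bound.

*Example 1.* The following automata have memory 1, and the stated monitors compute strong aggregations.

- For a parity automaton with $\kappa$ colors, the monitor records the largest color seen, so $m=\kappa$. For a Rabin automaton with $\kappa$ pairs, it records which of the $2\kappa$ sets were visited, so $m=4^\kappa$. In both cases, Player $O$ has positional winning strategies [12].
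- An *energy automaton* has a capacity $b\ge1$ and integer weights on its transitions (cf. [1]). The energy level starts at $b$, and weight $w$ changes level $x$ to $\min\{b,x+w\}$. A run is accepting if the level never becomes negative.

  The monitor records the partial map on $\{0,\dots,b\}$ induced by a finite run. By induction, this map is empty or has the form $x\mapsto\min\{x+\alpha,\beta\}$ on $\{\gamma,\dots,b\}$, where $|\alpha|\le b$ and $0\le\beta,\gamma\le b$. So $m=O(b^3)$.

  At each vertex of an arena, let Player $O$ take a move that is winning for the least level at which she wins from that vertex. By monotonicity, this positional strategy always keeps the level sufficient.

### 3.2 Ordering Partial Runs

A *marked graph* is an $\mathfrak A$-graph with non-empty labels, a set of initial vertices of state $q_I$, and a set of marked edges. An infinite path is *$\ell$-paced* if any $\ell$ consecutive edges on it include a marked one. The graph is *sound* if, for every $\ell$, all $\ell$-paced paths from initial vertices are accepting.

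The next lemma arranges copies of the vertices of each state into $\mu$ chains, along which a path may move downwards without losing acceptance.

**Lemma 1.** *Let $\mathfrak A$ have memory $\mu$, let $H=(V,E)$ be a finite sound marked graph with initial vertices $V_0$, and let $\ell\ge1$. Then there are a function $\mathrm{up}\colon[\mu]\times E\to[\mu]$ and, for each $j\in[\mu]$ and each state, a total preorder $\preceq_j$ on the vertices of that state, with the following property.*

*Define a graph $H^+$ on $V\times[\mu]$. For each edge $e$ from $v$ to $v'$, each $j$, and each $v''\preceq_{j'}v'$ with $j'=\mathrm{up}(j,e)$, it has an edge from $(v,j)$ to $(v'',j')$ with the label and mark of $e$. Then every $\ell$-paced path of $H^+$ starting in $V_0\times\{1\}$ is accepting.*

*Proof.* For $N\ge1$, we build an arena with layers $0,\dots,N$. From a fresh initial vertex, Player $I$ moves to some $(v,0)$ with $v\in V_0$. He owns all vertices $(v,i)$. If $i=N$, he is stuck. Otherwise he has three kinds of moves.

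- *Skip:* he moves to $(v,i+1)$.
- *Compare:* he picks $v'\ne v$ of the same state and moves to the vertex $(\{v,v'\},i)$. From there, Player $O$ moves to $(v,i+1)$ or to $(v',i+1)$.
- *Step:* he picks an edge $e$ of $H$ from $v$ to some $v'$. He moves to $(v',0)$ if $e$ is marked, and to $(v',i+1)$ otherwise.

A step carries the label of $e$, and all other labels are empty. Every cycle contains a step, so this is an $\mathfrak A$-arena with dead ends.

Player $O$ wins by always returning to the vertex $v$ from which a comparison was started. An infinite play then traces an $N$-paced path of $H$, and a finite one ends with Player $I$ stuck. Hence she has a winning strategy with memory $[\mu]$ and initial element $1$.

The *behavior* of this strategy in a layer $i<N$ consists of two functions. The first, $\mathrm{up}(j,e)$, gives the memory update on steps out of the layer. The second, $\sigma(j,\{v,v'\})$, gives the answers to comparisons. The number of possible behaviors does not depend on $N$. We can therefore choose $N$ so large that one behavior $(\mathrm{up},\sigma)$ occurs in at least $\ell|V|$ layers. Call these layers *good*.

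Let $v'\preceq_jv$ if $v'$ is obtained from $v$ by zero or more replacements of the current vertex $x$ by some $\sigma(j,\{x,x'\})$. This is a preorder. It is total on the vertices of each state, because $\sigma(j,\{v,v'\})\in\{v,v'\}$. At most $|V|-1$ replacements are ever needed.

Now take an $\ell$-paced path of $H^+$ from $V_0\times\{1\}$. Player $I$ reproduces it against the winning strategy as follows. He skips in all layers that are not good. In the good layers, he realizes each edge by one step followed by at most $|V|-1$ comparisons. Skips and comparisons do not change the memory, so the memory agrees with the second component of the path.

From one visit to layer $0$ to the next, he uses at most
$$(|V|-1)+(\ell-1)|V|+1=\ell|V|$$
good layers. So he is never stuck. The resulting infinite play has the same label as the path, and it is won by Player $O$. ∎

## 4 Computing Small Strategies for Short Blocks

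The reduction in [10] summarizes an input block by everything Player $O$ can achieve on it from every state. We let her keep only a few of these options. We first define the corresponding delay-free game and state the main theorem. Then we prove that few options suffice.

### 4.1 Shortlist Games

Fix $\mathfrak A$, a monitor, and $\mu\ge1$. The *profile* of a finite run $\pi$ from $q$ to $q'$ is $\langle\pi\rangle=(q,s(\pi),q')$. For every profile $p$, fix a shortest run $\mathrm{rep}(p)$ having it.

Let $U$ be a set of profiles and $a\in\Sigma_I$. We write $U\cdot a$ for the set of all $(q,c\cdot t,q'')$ such that $(q,c,q')\in U$ and $t$ is a transition from $q'$ to $q''$ with input $a$.

A set of profiles or runs is *$k$-thin* if at most $k$ of its members end in any given state. A *shortlist* is a non-empty $\mu$-thin set of profiles of non-empty runs that all start in the same state. There are at most $nK^n$ shortlists, where
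$$K=\sum_{i=0}^{\mu}\binom mi .$$

Let $T_0=\{(q_I,\bot,q_I)\}$ and $U_0=\{(q,\bot,q)\mid q\in Q\}$. The *shortlist game* $\mathcal S(d,k)$ has positions $(T,U,i)$, where $T$ is $T_0$ or a shortlist, $U$ is $k$-thin, and $0\le i\le d$. It starts in $(T_0,U_0,0)$ and has the following moves.

- If $i<d$, Player $I$ picks $a\in\Sigma_I$ and Player $O$ picks a $k$-thin set $U'\subseteq U\cdot a$. The play moves to $(T,U',i+1)$. The edges involved have empty labels.
- If $i=d$, Player $O$ picks $p\in T$ and a shortlist $T'\subseteq U$ whose members start where $p$ ends. The play moves to $(T',U_0,0)$ along an edge labeled $\mathrm{rep}(p)$. This completes a *round*.

Intuitively, $T$ holds her options for the previous block and $U$ those for the current one. The state of a position is the state in which the members of $T$ start. As $T_0$ occurs only in the first round, this is an $\mathfrak A$-arena, possibly with dead ends.

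Finally, define
$$d(k,g)=\lceil\log(2nk)\rceil\cdot\bigl((g+1)^{2nk}+2\bigr)$$
and
$$d_\infty=d\bigl(m(m+1),1\bigr),\qquad d_\mu=d\bigl(\mu,(m+1)\min\{m,n\mu\}\bigr).$$
Thus $d_\infty=2^{O(nm^2)}$ and $d_\mu\le\lceil\log(2n\mu)\rceil\,((m+1)^{4n\mu}+2)$.

**Theorem 1.** *Let $\mathfrak A$ be an automaton with $n$ states, let a monitor with $m$ elements compute a weak aggregation for it, and let $L=L(\mathfrak A)$.*

1. *If Player $O$ wins $\Gamma_f(L)$ for some constant $f$, then she wins $\Gamma^{d_\infty}(L)$.*
2. *If $\mathfrak A$ has memory $\mu$ and Player $O$ wins $\Gamma_f(L)$ for some constant $f$, then she wins both $\Gamma^{d_\mu}(L)$ and $\mathcal S(d_\mu,2\mu)$.*
3. *Let $\mathfrak A$ have memory $\mu$ and let $d,k\ge1$ be arbitrary. If Player $O$ wins $\Gamma^d(L)$ or $\mathcal S(d,k)$, then she has a delay-aware winning strategy for $\Gamma^d(L)$ with at most $1+n\mu K^n$ states.*

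*If the aggregation is strong, then Items 1 and 2 hold for arbitrary $f$.*

The last sentence follows from Proposition 1. For the three items, we need a convenient description of strategies that look one block ahead.

### 4.2 Plans

Let $\mathcal V$ be a finite non-empty set of non-empty input words. A *plan* for $\mathcal V$ is a possibly infinite set of nodes, all reachable from a root $y_0$. Each node $y$ has a state $q_y$ and an input word $w_y$, with $q_{y_0}=q_I$ and $w_{y_0}=\varepsilon$. For each node $y$ and each $w\in\mathcal V$, the plan specifies

- a successor $y\cdot w$ with $w_{y\cdot w}=w$, and
- a run $\pi(y,w)$ from $q_y$ to $q_{y\cdot w}$ with input $w_y$.

So $\pi(y,w)$ is the answer to $w_y$ given after seeing $w$.

The plan is *winning* if $\pi(y_0,w_1)\pi(y_1,w_2)\cdots\in\mathrm{Acc}$ for all $w_1,w_2,\ldots\in\mathcal V$, where $y_i=y_{i-1}\cdot w_i$. It is *$\mu$-thin* if $\{\pi(y,w)\mid w\in\mathcal V\}$ is $\mu$-thin for every $y$.

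*Remark 2.* A winning strategy for $\Gamma^d(L)$ yields a winning plan for $\Sigma_I^d$, whose nodes are the finite sequences of blocks. Likewise, a winning strategy for $\Gamma_f(L)$ with constant $f$ yields a winning plan for every $\mathcal V$ whose words have length at least $f(0)$. In both cases, the output on one word is determined once the next word is known.

**Lemma 2.** *If $\mathfrak A$ has memory $\mu$ and there is a winning plan for $\mathcal V$, then there is a finite $\mu$-thin one.*

*Proof.* Consider the following $\mathfrak A$-arena. Player $I$ owns the vertices $(q_I,\varepsilon)$, which is initial, and $(q,w)\in Q\times\mathcal V$. From $(q,w)$ he picks $w'\in\mathcal V$. Player $O$ then picks a run from $q$ to some $q'$ with input $w$, and moves to $(q',w')$ along an edge labeled by this run. A winning plan gives her a winning strategy. Hence she has one with finite memory, and its product with the arena gives a finite winning plan.

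Let $H$ consist of the nodes of this plan other than $y_0$, with the successors of $y_0$ as initial vertices. For each $y\neq y_0$ and $w\in\mathcal V$, it has a marked edge $e(y,w)$ from $y$ to $y\cdot w$ labeled $\pi(y,w)$. The graph $H$ is sound. Apply Lemma 1 with $\ell=1$.

The new plan has root $y_0$ and nodes $(y,j)$, which inherit state and word from $y$. The $w$-successor of the root is $(y_0\cdot w,1)$, and
$$(y,j)\cdot w=\bigl(y\cdot w,\ \mathrm{up}(j,e(y,w))\bigr).$$
We keep only the reachable nodes.

For fixed $(y,j)$, group the words $w$ by the pair $(q_{y\cdot w},\mathrm{up}(j,e(y,w)))$. In the group of $(q,j')$, choose $w^*$ such that $y\cdot w^*$ is $\preceq_{j'}$-greatest. Set $\pi((y,j),w)=\pi(y,w^*)$ for all $w$ in this group.

There are at most $\mu$ groups for each $q$, so the plan is $\mu$-thin. By the choice of $w^*$, the graph $H^+$ has a marked edge from $(y,j)$ to $(y,j)\cdot w$ labeled $\pi((y,j),w)$. So the plan is winning. ∎

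### 4.3 Bounding the Number of States

*Proof of Theorem 1, Item 3.* First assume that Player $O$ wins $\Gamma^d(L)$. We show that she wins $\mathcal S(d,nm)$. By Remark 2 and Lemma 2, there is a $\mu$-thin winning plan for $\Sigma_I^d$. Let
$$T_y=\{\langle\pi(y,w)\rangle\mid w\in\Sigma_I^d\}.$$
Then $T_{y_0}=T_0$, and every other $T_y$ is a shortlist.

In a round starting with $T_y$, she discards no profiles. This is allowed, since every set $U\cdot a$ is $nm$-thin. After Player $I$ has spelled out $w$, the set $U$ contains the profiles of all runs with input $w$. In particular, it contains $T_{y\cdot w}$. She picks $\langle\pi(y,w)\rangle$ and $T_{y\cdot w}$.

The label of the play arises from an accepting run of the plan by replacing each piece by the representative of its profile. All these pieces have bounded length, so the label is accepting by weak aggregation.

It remains to treat the case that she wins some $\mathcal S(d,k)$. Fix a winning strategy with memory $J$, where $|J|\le\mu$. Let $Z$ be the set of pairs $(T,j)$ that occur at the start of a round in a play consistent with it, and let $z_0=(T_0,j_0)$. Then $|Z|\le1+n\mu K^n$.

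For $z\in Z$ and a block $\overline a$, simulate one round from $z$ in which Player $I$ spells out $\overline a$. Let $p(z,\overline a)$ be the profile picked at its end, and let $\Delta(z,\overline a)$ be the resulting pair.

For every block $\overline{a'}$, the profile $p(\Delta(z,\overline a),\overline{a'})$ belongs to the shortlist in $\Delta(z,\overline a)$. It is therefore the profile of a run with input $\overline a$. Let $\lambda(z,\overline a,\overline{a'})$ be the output of such a run.

Consider a play of this delay-aware strategy, and let $p_i=p(z_i,\overline{a_i})$. The profile $p_1$ starts in $q_I$, and $p_{i+1}$ starts where $p_i$ ends. Hence the run of $\mathfrak A$ on the outcome consists of pieces of length $d$ with profiles $p_1,p_2,\dots$. The run $\mathrm{rep}(p_1)\mathrm{rep}(p_2)\cdots$ labels a play of $\mathcal S(d,k)$ won by Player $O$. By weak aggregation, the outcome is in $L$. ∎

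### 4.4 Bounding the Block Length

At the start of a block, Player $O$ has several candidate runs on the preceding input. By the end of the block, she has to select one. Following each candidate separately would put another factor $n$ into the exponent. Instead, she splits the candidates into two halves and follows only what each half can reach. Once this pair of sets repeats, she pumps the input and asks a strategy with large lookahead which half to keep.

*Proof of Theorem 1, Items 1 and 2.* We prove both items together. Set

- $k=m(m+1)$ and $g=1$ for Item 1;
- $k=\mu$ and $g=(m+1)\min\{m,n\mu\}$ for Item 2.

Let $B=(g+1)^{nk}$, $\ell=B^2+2$, and $r=\lceil\log(2nk)\rceil$. The block length is $d=r\ell$.

Let $D=\max\{f(0),\ell\}$, and let $\mathcal V$ contain all input words of length between $D$ and $D+\ell$. By Remark 2, there is a winning plan for $\mathcal V$. For Item 2, we take it to be finite and $\mu$-thin, using Lemma 2. Put
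$$C_y=\{s(\pi(y,w))\mid w\in\mathcal V\}.$$
Then $|C_y|\le m$. For Item 2, we also have $|C_y|\le n\mu$.

**A marked graph.** The vertices of $H$ are the tuples $(y,c,c',q)$, where $y$ is a node, $c\in C_y$, $c'\in M\cup\{\bot\}$, and $q\in Q$. We call $y$ the *base* of the vertex, and $q$ is its state. The entries $c$ and $c'$ record the values of the previous and the current piece of a run. The initial vertex is $(y_0,\bot,\bot,q_I)$.

For each transition $t$ from $q$ to $q'$, the vertex $(y,c,c',q)$ has the following outgoing edges labeled $t$:

- an unmarked edge to $(y,c,c'\cdot t,q')$;
- a marked edge to $(y\cdot w,c'\cdot t,\bot,q')$ for every $w\in\mathcal V$ with $s(\pi(y,w))=c$ and $c'\cdot t\in C_{y\cdot w}$.

We claim that $H$ is sound. Take a paced path from the initial vertex and cut it after every marked edge. This yields runs $\xi_1,\xi_2,\dots$ of bounded length. The $i$-th marked edge uses some word $w_i$ and enters a vertex of the form $(y_i,s(\xi_i),\bot,q)$, where $y_i=y_{i-1}\cdot w_i$. The condition on the next marked edge gives $s(\pi(y_i,w_{i+1}))=s(\xi_i)$.

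The run $\pi(y_1,w_2)\pi(y_2,w_3)\cdots$ is accepting, because the plan is winning and $\pi(y_0,w_1)$ is empty. Its pieces have bounded length. So $\xi_1\xi_2\cdots$ is accepting by weak aggregation, which proves the claim.

**Chains.** For Item 1, let $H^+=H$. Each vertex is its own only *copy* and forms a *chain* by itself.

For Item 2, obtain $H^+$ from $H$ and $\ell$ by Lemma 1. The *copies* of $v$ are the vertices $(v,j)$, and the initial vertex is the copy with $j=1$ of the initial vertex of $H$. A *chain* consists of all vertices with a given base, a given state, and a given $j$. It is preordered by $\preceq_j$.

Call a path of $H^+$ *regular* if it starts in the initial vertex and its $i$-th edge is marked exactly when $\ell$ divides $i$. In both cases, the following hold.

- **(P1)** $H^+$ is finitely branching, and its infinite regular paths are accepting.
- **(P2)** A path of $H$ from $v$ can be followed in $H^+$ from any copy of $v$, through copies of the same vertices and with the same labels and marks.
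- **(P3)** For each base and state, there are at most $k$ chains, each with at most $g$ vertices. If an edge enters a vertex, then edges with the same source, label, and mark enter all vertices below it in its chain.

A set of vertices with base $y$ is *closed* if it is downward closed in every chain. A chain has at most $g+1$ downward closed subsets. So there are at most $B$ closed sets with base $y$.

For a set $X$ with base $y$, let $X\cdot a$ be the set of vertices with base $y$ that are reached from $X$ by an unmarked edge with input $a$. This set is closed by (P3). We extend the notation to words.

**Witnesses.** Let $X$ be a set of vertices with a common base, and let $x$ be an input word. We say that $X$ is *witnessed* for $x$ if every chain meeting $X$ is assigned a run with input $x$, its *witness*, with this property: each vertex of $X$ in the chain is the endpoint of a regular path labeled by the witness. The witnesses form a $k$-thin set.

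Witnesses can be updated letter by letter. Let $X$ be witnessed for $x$. Let $X'$ consist of all vertices with some fixed base that are reached from $X$ by an edge with input $a$. Here we use marked edges if $\ell$ divides $|xa|$, and unmarked edges otherwise.

In each chain meeting $X'$, pick a greatest vertex of $X'$ and one such edge entering it. Extend the witness of the source of this edge by its label. By (P3), the resulting run serves all vertices of $X'$ in the chain. Thus $X'$ is witnessed for $xa$, and every new witness extends an old one by one transition.

**The strategy.** Player $O$ divides each input block into $r$ *phases* of $\ell$ letters. Between phases, she maintains a node $y$, a set $X$ with base $y$ that is witnessed for the input so far, and a set $\mathcal C$ of runs called *candidates*. They satisfy:

- **(I1)** For every $w\in\mathcal V$, the set $X$ contains a copy of $(y,s(\pi(y,w)),\bot,q_{y\cdot w})$.
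- **(I2)** Every witness of $X$ has a candidate as a prefix.

Initially, $y=y_0$ and $X$ contains just the initial vertex, with the empty run as witness. At the start of every block, she resets $\mathcal C$ to the set of witnesses of $X$.

At the start of a phase, she partitions $\mathcal C$ into sets $\mathcal C_1$ and $\mathcal C_2$ of size at most $\lceil|\mathcal C|/2\rceil$. For $\nu\in\{1,2\}$, let $X_\nu$ consist of the vertices of $X$ whose witness has a prefix in $\mathcal C_\nu$. By (I2), $X=X_1\cup X_2$.

Let $a_1\cdots a_\ell$ be the input of the phase. For $1\le i<\ell$, she computes the pair
$$(X_1\cdot a_1\cdots a_i,\ X_2\cdot a_1\cdots a_i),$$
updating the witnesses of the two sets separately. These are $B^2+1$ pairs of closed sets, so two of them are equal. By repeating the factor between them, she obtains a word $u$ such that $w=ua_\ell\in\mathcal V$ and
$$X_\nu\cdot u=X_\nu\cdot a_1\cdots a_{\ell-1}\qquad\text{for }\nu=1,2.\tag{1}$$

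By (I1), she can choose $\nu$ such that $X_\nu$ contains a copy $z$ of $(y,s(\pi(y,w)),\bot,q_{y\cdot w})$. Let $y'=y\cdot w$. Let $X'$ be the set of vertices with base $y'$ that are reached from $X_\nu\cdot a_1\cdots a_{\ell-1}$ by a marked edge with input $a_\ell$. She updates the witnesses and continues with $y'$, $X'$, and $\mathcal C_\nu$.

Property (I2) is preserved, since witnesses are only extended. For (I1), let $w'\in\mathcal V$. The run $\pi(y',w')$ starts in $q_{y'}$, which is the state of $z$, and has input $ua_\ell$. By (P2), we can follow it from $z$, using unmarked edges on $u$ and then the marked edge belonging to $w$. That edge exists because the second entry of the vertex is still $s(\pi(y,w))$ and because $s(\pi(y',w'))\in C_{y'}$.

This path ends in a copy of $(y',s(\pi(y',w')),\bot,q_{y'\cdot w'})$. Its penultimate vertex lies in $X_\nu\cdot u$. By (1), its last vertex lies in $X'$, as required.

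**Winning the block game.** A block starts with at most $nk$ candidates, so at most one is left after its $r$ phases. By (I1) and (I2), exactly one is left. Let $\rho_i$ be the candidate left at the end of $\overline{a_i}$. It is a run from $q_I$ with input $\overline{a_0}\cdots\overline{a_{i-1}}$.

By (I2), $\rho_i$ is a prefix of all candidates of the next block, and hence of $\rho_{i+1}$. After seeing $\overline{a_{i+1}}$, Player $O$ plays as $\overline{b_i}$ the output of the last $d$ transitions of $\rho_{i+1}$.

The run $\rho$ of $\mathfrak A$ on the outcome is the limit of the $\rho_i$. Each $\rho_i$ labels a regular path. By König's lemma, $\rho$ labels an infinite regular path, so it is accepting by (P1). Thus Player $O$ wins $\Gamma^d(L)$.

**Winning the shortlist game.** For Item 2, she runs the same procedure in $\mathcal S(d,2\mu)$. This is possible because it reads the input one letter at a time. After each letter, she takes her current witnesses and lets $U$ be the set of profiles of their parts within the current block. She holds at most two witnessed sets, so $U$ is $2\mu$-thin. The move is legal because new witnesses extend old ones.

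At the end of round $i$, she holds a single non-empty witnessed set, all of whose witnesses extend $\rho_i$. So $U$ is a shortlist whose members start where $\rho_i$ ends, and she picks $T'=U$. For $i>0$, she picks as $p$ the profile of the last $d$ transitions of $\rho_i$. It belongs to $T$, because $\rho_i$ was a witness at the end of the previous round. For $i=0$, she picks the only member of $T_0$.

The label of the play arises from $\rho$ by replacing each piece of length $d$ by the representative of its profile. It is accepting by weak aggregation. ∎

There are at most $(n(m+1)+1)^{2n\mu}$ sets of profiles that are $2\mu$-thin. Together with Theorem 1 and Proposition 1, this yields the announced reduction.

**Corollary 1.** *Let $\mathfrak A$ and its monitor be as in Theorem 1, and let $\mathfrak A$ have memory $\mu$. The following are equivalent.*

1. *Player $O$ wins $\Gamma_f(L(\mathfrak A))$ for some constant $f$.*
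2. *She wins it for the constant $f$ with $f(0)=2d_\mu$.*
3. *She wins the delay-free game $\mathcal S(d_\mu,2\mu)$, which has $(2nm)^{O(n\mu)}\cdot|\Sigma_I|$ vertices.*

*If the aggregation is strong, "constant" may be omitted in the first statement.*

## 5 Lower Bounds

We now show that the product $n\mu$ in the exponents is unavoidable. The input alphabets used here have size exponential in $n\mu$.

**Theorem 2.** *Let $n\ge5$, $\mu\ge1$, $h\ge2$, and $m=2\mu h+3$. There are automata $\mathfrak A_1$ and $\mathfrak A_2$, each with $n$ states, memory $\mu$, and a monitor with $m$ elements computing a strong aggregation, such that the following hold.*

1. *Player $O$ wins $\Gamma_f(L(\mathfrak A_1))$ for some constant $f$, but she loses $\Gamma^d(L(\mathfrak A_1))$ if $2d<h^{(n-4)\mu}$.*
2. *For every $d$, she wins $\Gamma^d(L(\mathfrak A_2))$, but every delay-aware winning strategy has at least $h^{(n-2)\mu-1}/(n\mu)$ states.*

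*Proof.* Both automata have *control states*, a set $R$ of *register states*, and a sink. Transitions from control states lead to control states or registers. All transitions from registers lead to the sink.

A transition entering a register is a *deposit*, and one leaving a register is a *check*. Each of them has a tag in $[\mu]\times\{0,\dots,h-1\}$. A deposit tagged $(i,v)$ followed by a check tagged $(i',v')$ is a *success* if $i=i'$ and $v>v'$. A run is accepting if it contains a success, or if it stays forever in the control state *idle*. This state is the only control state of $\mathfrak A_2$ and does not occur in $\mathfrak A_1$.

Let $\Theta=\{0,\dots,h-1\}^{R\times[\mu]}$. In both automata, the first component of an input letter is a vector $\theta\in\Theta$. In register $p$, an output $(p,i)$ causes a check tagged $(i,\theta(p,i))$. Every other output causes a check tagged $(1,h-1)$, which cannot succeed.

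**The monitor.** A non-empty finite run falls under exactly one of the following cases:

- it contains a success;
- it ends with a deposit;
- it begins with a check;
- it stays in *idle*;
- none of these applies.

Its value records the case and, in the second and third case, the tag. This gives $2\mu h+3$ values, which can be updated transition by transition.

However an infinite run is cut into pieces, it is accepting if and only if some piece contains a success, or the tags of two adjacent pieces form a success, or all pieces stay in *idle*. So the aggregation is strong.

**The memory.** Fix an arena without dead ends and $i\in[\mu]$. An edge leaving a vertex whose state is a register either has an empty label or starts with a check. Give an edge of the latter kind cost $v'$ if its check is tagged $(i,v')$, and cost $\infty$ otherwise.

There are no cycles of empty edges. So backward induction yields a positional strategy $\sigma_i$ that minimizes the worst-case cost from all these vertices simultaneously. If Player $O$ can force a success after a deposit tagged $(i,v)$, then $\sigma_i$ forces one.

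Call an edge containing a deposit *good* if she wins after traversing it. Before the deposit, she has to reach a good edge (for $\mathfrak A_1$), or to avoid all deposit edges that are not good (for $\mathfrak A_2$). These are a reachability and a safety objective, so positional strategies suffice. Hence she only has to remember $i$, which she stores on the deposit edge.

**Item 1.** Let $|R|=n-4$ and $N=|\Theta|=h^{(n-4)\mu}$. Enumerate $\Theta$ lexicographically as $\eta_1<\dots<\eta_N$. The input letters are the triples $(\theta,\theta',\beta)$ with $\theta<\theta'$ in this order and $\beta\in\{0,1\}$. The output alphabet is $\{0,1\}\cup(R\times[\mu])$.

The control states are $q_I$, $q_0$, and $q_1$. From $q_I$, output $1$ leads to $q_1$ and every other output leads to $q_0$. In $q_\beta$, an input $(\theta,\theta',\beta)$ with output $(p,i)$ leads to register $p$ by a deposit tagged $(i,\theta'(p,i))$. All other transitions from $q_\beta$ are self-loops.

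Let $(\theta_t,\theta_t',\beta_t)$ be the input at position $t\ge0$. Call $t\ge1$ a *slip* if $\theta_t'(p,i)>\theta_{t+1}(p,i)$ for some $(p,i)$. If $t$ is not a slip, then $\theta_t<\theta_t'\le\theta_{t+1}$ lexicographically. Hence one of the positions $1,\dots,N$ is a slip.

With $f(0)=N+2$, Player $O$ sees a slip $t$ before her first move. She outputs $\beta_t$, waits, and outputs the corresponding pair $(p,i)$ at positions $t$ and $t+1$. This produces a success.

Now let $2d<N$. Player $I$ starts with an arbitrary letter and plays $(\eta_t,\eta_{t+1},0)$ at the positions $1\le t<2d$. The first block of Player $O$ then fixes a state $q_\beta$. From there on, he repeats $(\eta_{2d},\eta_{2d+1},1-\beta)$. No position below $2d$ is a slip, and no later position allows a deposit. So he wins.

**Item 2.** Let $|R|=n-2$. The coordinate sums of vectors in $\Theta$ take at most $n\mu h$ values. Hence there is a $\tau$ such that the set $\Theta_\tau$ of vectors with sum $\tau$ satisfies
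$$|\Theta_\tau|\ge h^{(n-2)\mu-1}/(n\mu).$$
As $|\Theta_1|\ge|\Theta_0|$, we can take $\tau\ge1$.

The input letters are the pairs $(\theta,\theta')$, where $\theta$ has sum less than $\tau$ and $\theta'\in\Theta_\tau\cup\{\diamond\}$. The output alphabet is $R\times[\mu]$. The automaton starts in *idle* and stays there as long as $\theta'=\diamond$. Otherwise, output $(p,i)$ leads to register $p$ by a deposit tagged $(i,\theta'(p,i))$.

When Player $O$ has to deposit from $\theta'$, she already knows the vector $\theta$ of the next letter. Its sum is smaller, so $\theta'(p,i)>\theta(p,i)$ for some $(p,i)$. She wins by outputting this pair twice.

Now consider a delay-aware strategy with fewer than $|\Theta_\tau|$ states. For $\eta\in\Theta_\tau$, let $\overline{a_\eta}=(\mathbf 0,\diamond)^{d-1}(\mathbf 0,\eta)$. There are $\eta\ne\eta'$ with $\Delta(z_0,\overline{a_\eta})=\Delta(z_0,\overline{a_{\eta'}})$. Their coordinatewise minimum $\theta$ has sum less than $\tau$.

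Continue both blocks by $(\theta,\diamond)^\omega$. The second output block is the same in both plays. Let $(p,i)$ be its first letter. Winning both plays requires $\eta(p,i)>\theta(p,i)$ and $\eta'(p,i)>\theta(p,i)$. This contradicts the choice of $\theta$. ∎

For any $m\ge4\mu+3$, take $h=\lfloor(m-3)/(2\mu)\rfloor$ and add unused elements to the monitor. Since $K\le(3m/\mu)^\mu$, Theorems 1 and 2 together give the following worst-case bounds over unrestricted alphabets, for $n$ above an absolute constant.

- The number of states is $(m/\mu)^{\Theta(n\mu)}$, even if Player $O$ may choose the block length.
- The block length is $m^{\Theta(n\mu)}$ if additionally $\mu\le m^{1-\epsilon}$ for a fixed $\epsilon>0$.
- Without a restriction on the memory, block length $2^{\Omega(nm)}$ can be necessary, by the case $h=2$.

## 6 Discussion

The table compares the bounds obtained from [10] and from Theorem 1 for the monitors of Example 1.

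| Acceptance | Block length and states from [10] | Block length here | States here |
|---|---|---|---|
| parity, $\kappa$ colors | $2^{O(n^2\kappa)}$ | $(\kappa+1)^{O(n)}$ | $1+n(\kappa+1)^n$ |
| Rabin, $\kappa$ pairs | $2^{O(n^24^\kappa)}$ | $2^{O(n\kappa)}$ | $1+n(4^\kappa+1)^n$ |
| energy, capacity $b$ | $2^{O(n^2b^3)}$ | $(b+1)^{O(n)}$ | $(b+1)^{O(n)}$ |

For energy automata, one could also store the level in the state and apply the results on safety automata from [7]. This still gives bounds that are exponential in $b$, whereas ours are polynomial in $b$ for fixed $n$.

The bound on the number of states in the last row is optimal up to the constant in the exponent. For $\mu=1$ and $h=b+1$, give a deposit tagged $(1,v)$ in $\mathfrak A_2$ weight $v-b$, a check tagged $(1,v')$ weight $-v'-1$, and all other transitions weight $0$. The resulting energy automaton recognizes the same language. So $(b+1)^{n-3}/n$ states are necessary.

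The smaller delay-free game also yields faster algorithms.

**Corollary 2.** *Deciding whether Player $O$ wins $\Gamma_f(L(\mathfrak A))$ for some $f$ is ExpTime-complete for deterministic energy automata with capacity and weights in binary, and for deterministic Rabin automata.*

*Proof.* In both cases, the aggregation is strong, $\mu=1$, and $m$ is at most exponential in the size of the input. The profiles and their representatives, which have length at most $nm$, are found by breadth-first search. So $\mathcal S(d_1,2)$ can be constructed in exponential time. By Corollary 1, it suffices to solve this game.

For energy automata, its product with the energy level is a safety game of exponential size. For Rabin automata, subdividing the edges gives a Rabin game with $\kappa$ pairs and an exponential number $N$ of vertices. Such a game can be solved in time $(N\kappa)^{O(\kappa)}$ [4].

The problem is ExpTime-hard for deterministic safety automata [7, Theorem 4.3]. These translate into both classes in polynomial time. ∎

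In particular, passing from parity to Rabin acceptance does not raise the complexity, which answers the Rabin case of the question in [11]. For Streett and Muller conditions, the memory can be exponential, and then Theorem 1 gives only doubly-exponential bounds.

## 7 Conclusion

For acceptance conditions with an aggregation, the memory needed in delay-free arenas controls the lookahead, the number of states of delay-aware strategies, and the size of an equivalent delay-free game. For a fixed number of automaton states and fixed memory, all three are polynomial in the size of the monitor. In the ranges described in Section 5, the first two bounds are optimal up to a constant factor in the exponent.

Two questions remain open. First, without an assumption on memory, the worst-case block length lies between $2^{\Omega(nm)}$ and $2^{O(nm\min\{n,m\})}$, where the upper bound combines Theorem 1 with [10]. The extra factor $m$ in our proof comes from recording the values of two consecutive pieces, and we do not know whether it can be avoided. Second, our lower bounds use large input alphabets, and it remains to determine what holds over a fixed one.
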